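# A Short Proof of Locally Uniform Convergence for a Simulated Transition Density in $\mathbb{R}^1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nicolau (2004) simulates a scalar diffusion through an estimator of its transition density, built from $S$ Brownian bridges observed at $N$ times. His main result asserts that this estimator converges uniformly in probability. Under his hypotheses, we give a short proof of uniform convergence on compact sets when $N\to\infty$ and then $S\to\infty$. If the potential in the bridge weights is bounded above, or the time step is small, the order of the limits is irrelevant and the proof needs only dominated convergence and the scalar law of large numbers. Two examples show that the assertion is false if it is read as uniformity on the whole plane, or as allowing arbitrary joint limits for every admissible drift.

**Key Words**

Diffusion Processes, Brownian Bridge, Transition Density Estimation, Uniform Law of Large Numbers.

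## 1 Introduction

Let $X$ solve the stochastic differential equation

$$dX_t=a(X_t)\,dt+\sigma\,dW_t,\qquad X_0=x,\tag{1}$$

where $W$ is a Wiener process and $\sigma>0$ is constant. Dacunha-Castelle and Florens-Zmirou (1986) express the transition density $p$ of $X$ through the mean of a functional $\psi$ of a Brownian bridge. Nicolau (2002) estimates that mean by discretizing $\psi$ on $N$ points and averaging over $S$ bridges. The main result of Nicolau (2004), his proposition 1, asserts that the resulting estimator $\hat p$ converges to $p$ uniformly in probability.

His argument starts from pointwise convergence. It then differentiates $\hat p$, studies the limits of the derivatives, and invokes two theorems on stochastic equicontinuity (Davidson, 1994, theorems 21.9 and 21.10). This route requires a totally bounded domain and a bound on the supremum of the derivatives. The derivatives, however, are treated only at a fixed point, and their integrability is not checked.

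The assertion itself also needs care. Taken literally, it claims uniformity on the whole plane, and **in that form it is false**, even for the Ornstein-Uhlenbeck process. Moreover, the original argument applies the law of large numbers to the undiscretized weights, which amounts to letting $N\to\infty$ first. We show that this order cannot in general be reversed. We therefore prove uniform convergence on every compact set, with the limits in that order. We add no hypothesis on the drift or on the time step.

The simplification comes from treating the two errors separately. The discretization error vanishes path by path, by uniform continuity. The Monte Carlo error does not involve $N$, and is controlled on a finite grid as soon as $\sup\psi$ is integrable. No derivative of $\hat p$ and no equicontinuity theorem is needed. Integrability is immediate when the potential $g$ defined below is bounded above or the time step is small. The remaining cases take one short lemma.

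The finite grid argument is classical (Wald, 1949, Jennrich, 1969; see also Mourier, 1953). The closest work known to us is Beskos et al. (2009), who apply the law of large numbers in Banach spaces to a bounded likelihood estimator. Ichiba and Kardaras (2011) obtain locally uniform rates for a bridge estimator of first passage densities. Both papers assume, in our notation, that $g$ is bounded above, and in that case our proof is an instance of the same standard method. Our contributions are the lemma, which removes that assumption, and the counterexamples. The devices used in the lemma are credited in appendix 3.

Section 2 states the results and section 3 gives the examples. The appendices contain the background and the proofs.

## 2 Convergence of the conditional density estimates

Fix a time step $\Delta>0$ and let $B$ be a standard Brownian bridge on $[0,1]$. Put

$$G(y)=\int_0^y a(u)\,du,\qquad g=-\frac12\left(\frac{a^2}{\sigma^4}+\frac{a'}{\sigma^2}\right),\qquad Z^{x,y}_s=(1-s)x+sy+\sigma\sqrt\Delta\,B_s .$$

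The formula of Dacunha-Castelle and Florens-Zmirou for the density of $X_\Delta$ is

$$p(x,y)=\phi(x,y)\,E[\psi(x,y)],\tag{2}$$

where

$$\phi(x,y)=\frac{1}{\sqrt{2\pi\sigma^2\Delta}}\exp\left\{-\frac{(x-y)^2}{2\sigma^2\Delta}+\frac{G(y)-G(x)}{\sigma^2}\right\},\qquad
\psi(x,y)=\exp\left\{\sigma^2\Delta\int_0^1 g(Z_s^{x,y})\,ds\right\}.$$

Nicolau's estimator is

$$\hat p(x,y)=\frac{\phi(x,y)}{S}\sum_{j=1}^S\psi_N^j(x,y),\qquad
\psi_N(x,y)=\exp\left\{\frac{\sigma^2\Delta}{N}\sum_{i=0}^{N-1}g(Z^{x,y}_{i/N})\right\}.\tag{3}$$

The superscript $j$ means that $B$ is replaced by the $j$-th of a sequence of independent bridges. The same bridges serve for all $(x,y)$.

We work under Nicolau's hypotheses (see appendix 1 on the state space):

$$a\text{ and }g\text{ are continuously differentiable on }\mathbb R,\qquad |g(u)|\le C_0(1+u^2).\tag{4}$$

Fix any $r>0$. Let $K=[-r,r]^2$, and let $\|\cdot\|$ be the supremum norm on $K$.

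**Proposition 1** *Assume (4).*

*(a) For every $\varepsilon>0$,*

$$\lim_{S\to\infty}\ \limsup_{N\to\infty}\ P\big(\|\hat p-p\|>\varepsilon\big)=0.$$

*(b) If also*

$$\sigma^4\Delta^2\limsup_{|u|\to\infty}\frac{g(u)}{u^2}<2,\tag{5}$$

*then $E\|\hat p-p\|\to0$ as $N,S\to\infty$ in any manner.*

**Proof.** See appendix 2.

The simulation method uses numerical integrals of $\hat p$. For $-r\le\alpha\le\beta\le r$ and an integer $M\ge1$, put $h=(\beta-\alpha)/M$.

**Proposition 2** *Assume (4). Then $p$ is continuous. If $\omega$ is its modulus of continuity on $K$, then for all $|x|\le r$ and all such $\alpha,\beta$,*

$$\left|h\sum_{i=1}^M\hat p(x,\alpha+ih)-\int_\alpha^\beta p(x,y)\,dy\right|\le 2r\big(\|\hat p-p\|+\omega(2r/M)\big).$$

*Hence, when also $M\to\infty$, the supremum of the left side over these $x,\alpha,\beta$ tends to zero in the sense of proposition 1(a), and under (5) in the sense of proposition 1(b).*

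**Proof.** See appendix 2.

Remarks:

(i) Condition (5) holds for every $\Delta$ if $g$ is bounded above. Under (4) it holds for all sufficiently small $\Delta$.

(ii) The proof of (b) uses only (2), (5) and the continuity of $g$.

(iii) The differentiability of $g$ can also be dropped in (a); see the end of appendix 3.

## 3 Examples

The two examples explain the form of the propositions and are not used in their proofs. In both, $\sigma=\Delta=1$, condition (4) holds, and $X$ is recurrent, as Nicolau (2004) assumes.

In the first example we show that uniformity on $\mathbb R^2$ fails. Take $a(u)=-u$, so that $G(u)=-u^2/2$ and $g(u)=(1-u^2)/2$. With $\rho=e^{-1}$, the variable $X_1$ is normal with mean $\rho x$ and variance $(1-\rho^2)/2$. Thus

$$p(x,\rho x)=\big(\pi(1-\rho^2)\big)^{-1/2}>\tfrac12\qquad\text{for all }x.$$

For each bridge path, $\log(\phi\psi_N)(x,\rho x)$ is a quadratic polynomial in $x$. Its leading coefficient is

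$$\rho(1-\rho)-\frac1{2N}\sum_{i=0}^{N-1}\Big(1-(1-\rho)\frac iN\Big)^2\le\rho(1-\rho)-\frac{1+\rho+\rho^2}{6}<-0.01,$$

because a left Riemann sum of a decreasing function is at least its integral. So $\hat p(x,\rho x)\to0$ as $x\to\infty$. Consequently $\sup_{\mathbb R^2}|\hat p-p|>1/2$ for every $N$, every $S$ and every outcome.

In the second example we show that the order of the limits matters. Take $a(u)=-16\sin(u^3)$. Then $G$ is bounded, which implies recurrence, and

$$g(u)=24u^2\cos(u^3)-128\sin^2(u^3).$$

On the set $A=\{u:\cos(u^3)\ge1/2\}$ we have $g(u)\ge12u^2-128$. The length of $A\cap[u,u+1]$ tends to $1/3$ as $u\to\infty$.

Fix $N\ge2$ and put $v_i=\min(i,N-i)/N$. The mean of $v_0,\dots,v_{N-1}$ is $\lfloor N^2/4\rfloor/N^2\ge2/9$, so the mean of their squares is at least $4/81$. For $t>0$, consider the event

$$B_{i/N}\in A\cap[tv_i,tv_i+1]\qquad(0<i<N).$$

On it, $\log\psi_N(0,0)\ge\frac{16}{27}t^2-128$. The joint density of these bridge values is

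$$c_N\exp\Big\{-\frac N2\sum_{i=0}^{N-1}(u_{i+1}-u_i)^2\Big\},\qquad u_0=u_N=0,$$

and on the event $|u_{i+1}-u_i|\le t/N+1$. For all large $t$, therefore,

$$E\psi_N(0,0)\ge c_N4^{1-N}\exp\left\{\tfrac{16}{27}t^2-128-\tfrac12(t+N)^2\right\}.$$

Letting $t\to\infty$ gives $E\psi_N(0,0)=\infty$. By the strong law, $\hat p(0,0)\to\infty$ almost surely as $S\to\infty$, for each fixed $N\ge2$. Choose $S_N\ge N$ with $P(\hat p(0,0)>N)>1-1/N$. Along $(N,S_N)$ the estimator then diverges in probability.

The same drift shows that proposition 2 cannot hold uniformly in $x\in\mathbb R$, even for fixed $\alpha<\beta$. Fix $y$ and $N$, and consider the polynomials $n\mapsto(Z^{n,y}_{i/N})^3/(2\pi)$ for $0\le i<N$. Almost surely, every nontrivial integer combination of them has an irrational non-constant coefficient. This is the coefficient of $n^2$ if some $i\ge1$ occurs, since it has a continuous law, and that of $n^3$ otherwise.

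By Weyl (1916), polynomials with this property are jointly equidistributed modulo one. So for infinitely many positive integers $n$, all the points $Z^{n,y}_{i/N}$ lie in $A$. For those $n$,

$$\log(\phi\psi_N)(n,y)\ge4n^2-\tfrac12n^2-O(n).$$

Hence $\sup_x\hat p(x,y)=\infty$ almost surely. The sums in proposition 2 are therefore unbounded in $x$, while the integrals are at most one.

## Appendix 1

*Scaling.* The process $X_{\Delta s}/(\sigma\sqrt\Delta)$ has unit diffusion coefficient and potential $u\mapsto\sigma^2\Delta\,g(\sigma\sqrt\Delta\,u)$. This change of scale preserves (4), with a new constant, and (5). It multiplies $p$ and $\hat p$ by the same constant. We take $\sigma=\Delta=1$ from now on.

*Standard facts.* Appendix 3 uses three textbook results.

1. Sobolev's inequality (Adams and Fournier, 2003, theorem 4.12): for $f\in C^1(K)$,
$$\|f\|^3\le C_r\int_K\big(|f|^3+|\partial_xf|^3+|\partial_yf|^3\big).$$

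2. The Burkholder-Davis-Gundy inequality (Karatzas and Shreve, 1991, theorem 3.3.28): for continuous adapted $\xi$,
$$E\Big|\int_0^1\xi_s\,dW_s\Big|^3\le C\,E\Big(\int_0^1\xi_s^2\,ds\Big)^{3/2}.$$

3. Girsanov's theorem (ibid., corollary 3.5.16 and proposition 5.3.6): if $a\in C^1$ has at most linear growth, the law of $X$ on $[0,1]$ is that of $Y=x+W$ weighted by
$$\exp\Big\{\int_0^1a(Y_s)\,dY_s-\frac12\int_0^1a(Y_s)^2\,ds\Big\}.$$

By Itô's formula the last weight equals $\exp\{G(Y_1)-G(x)+\int_0^1g(Y_s)\,ds\}$. Given $Y_1=y$, the path $Y$ has the law of $Z^{x,y}$. So for every measurable path functional $H\ge0$,

$$E_x[H(X)]=\int_{\mathbb R}\phi(x,y)\,E\big[\psi(x,y)H(Z^{x,y})\big]\,dy.\tag{6}$$

Formula (2) is the case in which $H$ depends only on the endpoint.

*The state space.* Nicolau (2004) states his result on an open interval $I$ that $X$ never leaves, and assumes (2). That assumption forces $I=\mathbb R$, so (4) loses no generality.

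To see this, suppose $I\ne\mathbb R$ and extend $g$ continuously so that $\psi$ is defined. For a compact interval $J\subset I$, modify $a$ outside $J$ to have compact support, and apply (6) to paths that stay in $J$. Letting $J$ increase to $I$ gives the density

$$\phi(x,y)\,E\big[\psi(x,y)\mathbf 1\{Z^{x,y}\text{ stays in }I\}\big].$$

A bridge leaves $I$ with positive probability, so this is strictly smaller than the right side of (2).

## Appendix 2

**Proof of proposition 1** We first note that

$$E\|\psi\|<\infty.\tag{7}$$

Under (5) we have $g(u)\le c+\kappa u^2$ for some $c$ and some $0<\kappa<2$. Then $\|\psi\|$ and every $\|\psi_N\|$ are at most

$$L=\exp\{c+\kappa(r+\max_s|B_s|)^2\}.$$

This is integrable, since $P(\max_s|B_s|>t)\le2e^{-2t^2}$. Without (5), inequality (7) is the lemma proved in appendix 3.

Let $\bar\psi=S^{-1}\sum_j\psi^j$. By (2) and (3),

$$\|\hat p-p\|\le\|\phi\|\,(U_{N,S}+V_S),\qquad U_{N,S}=\frac1S\sum_{j=1}^S\|\psi_N^j-\psi^j\|,\qquad V_S=\|\bar\psi-E\psi\|.$$

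For each bridge path, $g(Z_s^{x,y})$ is uniformly continuous in $(s,x,y)\in[0,1]\times K$. Its Riemann sums thus converge uniformly on $K$, and $\|\psi_N-\psi\|\to0$. Hence $U_{N,S}\to0$ as $N\to\infty$, for each $S$.

Next let $w_\delta=\sup\{|\psi(\theta)-\psi(\theta')|:\theta,\theta'\in K,\ |\theta-\theta'|\le\delta\}$. Since $\psi$ is continuous and $w_\delta\le\|\psi\|$, dominated convergence gives $Ew_\delta\to0$ as $\delta\to0$. Choose a finite set $T\subset K$ such that every point of $K$ is within $\delta$ of $T$. Comparing each point with a nearest point of $T$ gives

$$EV_S\le\sum_{\theta\in T}E\big|\bar\psi(\theta)-E\psi(\theta)\big|+2Ew_\delta .$$

The finite sum tends to zero by the scalar law of large numbers in $L^1$. As $\delta$ is arbitrary, $EV_S\to0$.

Part (a) follows, because

$$\limsup_{N\to\infty}P(\|\hat p-p\|>\varepsilon)\le P(\|\phi\|V_S>\varepsilon/2)\le2\|\phi\|\,EV_S/\varepsilon .$$

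For (b), $EU_{N,S}=E\|\psi_N-\psi\|$ does not depend on $S$, and it tends to zero by domination by $L$. ∎

**Proof of proposition 2** The modulus of continuity of $E\psi$ at $\delta$ is at most $Ew_\delta$, so $p=\phi E\psi$ is continuous. On the $i$-th subinterval of $[\alpha,\beta]$,

$$|\hat p(x,\alpha+ih)-p(x,y)|\le\|\hat p-p\|+\omega(2r/M).$$

Integrate in $y$ and sum over $i$. ∎

## Appendix 3

This appendix is needed only when (5) fails. We bound the supremum of $\psi$ by an integral over the endpoints. Identity (6) then absorbs the exponential weight and leaves only polynomial moments of $X$.

The individual devices are known. Sobolev inequalities were applied to random fields by Yurinskii (1974), and taking a root of a likelihood ratio is familiar from Ibragimov and Has'minskii (1981). Bounding a path integral of $g'$ in terms of $g$ goes back at least to Davie (2007, proposition 2.2). We do it by the Itô-Tanaka trick (see Flandoli et al., 2010). The first step is a one-dimensional form of the cutoff argument of Cheng and Yau (1975).

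**Lemma** *Under (4), $E\|\psi\|$ is bounded by a constant depending only on $r$ and $C_0$.*

**Proof.** Let $C$ denote such constants.

(i) *The drift grows at most linearly.* Fix $z\in\mathbb R$, put $\eta(u)=1-(u-z)^2$, and let $m$ be the maximum of $|\eta a|$ on $[z-1,z+1]$. If $m>0$, it is attained at an interior point $u$, where $\eta a'=-\eta'a$. Since $a^2=-2g-a'$, at that point

$$m^2=-2g\eta^2+\eta'\eta a\le2|g(u)|+2m.$$

Hence $|a(z)|\le m\le C(1+|z|)$. So (6) applies, and Gronwall's inequality gives

$$\max_{s\le1}|X_s|\le C\big(1+\max_{s\le1}|W_s|\big)\qquad\text{for }|x|\le r.\tag{8}$$

(ii) *Reduction to a moment of $X$.* For $v(s)=s$ or $v(s)=1-s$, and a continuous path $\gamma$, put

$$D_v(\gamma)=\int_0^1v(s)g'(\gamma_s)\,ds,\qquad H=1+|D_{1-s}|^3+|D_s|^3 .$$

Then $\partial_x\log\psi=D_{1-s}(Z^{x,y})$ and $\partial_y\log\psi=D_s(Z^{x,y})$. Apply Sobolev's inequality to $f=\psi^{1/3}$, and then use (6) together with $\phi\ge1/C$ on $K$:

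$$E\|\psi\|\le C\int_KE\big[\psi(x,y)H(Z^{x,y})\big]\,dx\,dy\le C\int_{-r}^rE_x[H(X)]\,dx .$$

(iii) *The moment is bounded.* Let $\Gamma(u)=\int_0^ug$. Itô's formula for $v(s)\Gamma(X_s)$ gives

$$\tfrac12D_v(X)=\big[v(s)\Gamma(X_s)\big]_0^1-\int_0^1\big(v'(s)\Gamma(X_s)+v(s)(ag)(X_s)\big)\,ds-\int_0^1v(s)g(X_s)\,dW_s .$$

The functions $\Gamma$, $ag$ and $g$ are bounded in absolute value by $C(1+|u|^3)$. By (8) and the Burkholder-Davis-Gundy inequality, each term on the right has third absolute moment at most $C$. Thus $E_x[H(X)]\le C$ for $|x|\le r$. ∎

Finally we justify remark (iii). Suppose that $g$ is merely continuous and the rest of (4) holds. Step (i) still gives $|a(u)|\le C(1+|u|)$, and therefore $|a'(u)|\le C(1+u^2)$. Standard mollifications $a_n$ of $a$ obey these bounds uniformly in $n$. Their potentials thus satisfy (4) with a common constant, and converge to $g$ locally uniformly. The lemma and Fatou's lemma give (7), and appendix 2 applies unchanged.
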